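# TS-UCB: The Exact Worst-Case Bayes Regret and How to Make It Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** TS-UCB, a bandit policy of Baek and Farias, selects an arm using confidence intervals and the average of $m$ posterior samples of the optimal reward. Its known Bayes regret on $K$ arms is $O(\sqrt{KT\log T})$, and its authors expected the logarithm to be removable. We determine its worst-case Bayes regret up to absolute constants, for all $K\ge2$, $T\ge\max\{K,3\}$ and $m\ge1$:
$$\min\Big\{T,\ \sqrt{KT\,(\log\log T+\log\min\{m,T\})}\Big\}.$$
Thus $\log T$ improves to $\log\log T$ for fixed $m$, it cannot be removed, and additional samples hurt in the worst case. A change of radius gives the optimal rate $O(\sqrt{KT})$ for every $m$. For linear bandits with adaptive action sets, we also find the exact rate at long horizons, and we give a variant with regret $O(d\sqrt{T\log T})$.

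## 1. Introduction

This paper concerns the stochastic multi-armed bandit problem with a known prior. A standard policy here is Thompson sampling (TS), which plays the best arm under one draw from the posterior (Thompson 1933).

Baek and Farias (2020) proposed TS-UCB as an equally cheap alternative and found that it outperforms TS on a wide range of data. For any number $m$ of samples, they proved Bayes regret bounds of $O(\sqrt{KT\log T})$ for $K$ arms and $O(d\sqrt T\log T)$ for linear bandits with unit-norm actions. They expected that a finer analysis would remove both the logarithm in the first bound and the norm assumption in the second.

**This Paper:** We settle both questions by proving matching upper and lower bounds. Each expectation is partly right, but neither holds in full, and the answer depends on $m$.

**Our Contributions:** Theorems 1 and 3 give the following rates for the unmodified policy.

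*For the $K$-armed bandit, the worst-case Bayes regret is of order $\min\{T,\sqrt{KT(\log\log T+\log\min\{m,T\})}\}$.*

*For the linear bandit with adaptive action sets and long horizons, it is of order $\min\{T,\sqrt{dT\log T\,(d\log T+\log m)}\}$.*

In both models, TS-UCB is therefore worse than TS in the worst case by an unbounded factor. Theorems 2 and 4 remove this loss. They give modified rules with regret $O(\sqrt{KT})$ and $O(d\sqrt{T\log T})$ for every $m$, and neither rule needs to know $T$.

### 1.1. Related Literature

To our knowledge, the bounds of Baek and Farias (2020) were the best available for TS-UCB under general priors, and no lower bound specific to the policy was known.

For TS, Russo and Van Roy (2014) introduced the analysis through confidence bounds. Bubeck and Liu (2013) proved the optimal rate $O(\sqrt{KT})$, and Lattimore and Szepesvári (2019) improved the constant to $\sqrt2$. Hamidi and Bayati (2021) proved $O(d\sqrt{T\log T})$ for linear TS, which matches the lower bound of Li et al. (2019) for changing action sets. Theorems 2 and 4 bring TS-UCB to these orders; they do not improve on the constants for TS.

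Related rules appear in Gaussian process optimization (Wang et al. 2016). Takeno et al. (2024) analyze the rule with $m=1$ in that setting, and their comparison of the minimal ratio with a posterior sample is the case $m=1$ of our Lemma 1. Policies that know the optimal mean were studied by Bubeck et al. (2013).

We borrow several other ideas. The scale $t/K$ in Theorem 2 comes from MOSS (Audibert and Bubeck 2009, Degenne and Perchet 2016). The linear lower bound combines two known effects: adaptive designs can bias least squares by $\sqrt{d\log T}$ standard errors (Lattimore 2023), and geometrically growing actions make the elliptical potential bound tight (Li et al. 2019). We prove the versions that we need.

Section 2 gives the model, and Section 3 gives the policies and theorems. Section 4 outlines the analysis, and Appendix A contains the proofs.

## 2. Model

A parameter $\theta$ is drawn from a known prior. At time $t$ the agent is offered a set $\mathcal A_t$, plays $A_t\in\mathcal A_t$, and observes a reward $R_t$. Given $\theta$, rewards are independent, and action $a$ has a reward law with mean $f_\theta(a)$. The dependence of these laws on $\theta$ is known. The set $\mathcal A_t$ may depend on past observations, but it is conditionally independent of $\theta$ given them.

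Let $H_t$ be the history before $A_t$ is chosen, including $\mathcal A_t$. Let $A_t^*=A_t^*(\theta)$ be an optimal action, and put $f_t^*=f_\theta(A_t^*)$. Then
$$\mathrm{BayesRegret}(T)=\sum_{t=1}^T\mathbb E[f_t^*-f_\theta(A_t)].$$
An *instance* specifies the prior, the reward laws and the action sets.

### 2.1. K-armed Bandit

Here $\mathcal A_t=[K]$ with $2\le K\le T$. Rewards lie in $[0,1]$, and $f_\theta(a)=\theta_a$. We give each arm an i.i.d. reward sequence, whose $n$th entry is revealed by the $n$th pull. Let $\bar R_{a,n}$ be the mean of its first $n$ entries, and let $N_t(a)$ count the pulls of $a$ before time $t$.

### 2.2. Linear Bandit

Here $f_\theta(a)=\langle X(a),\theta\rangle\in[-1,1]$, where $X(a)\in\mathbb R^d$, $0<\|X(a)\|_2\le1$ and $\|\theta\|_2\le S$. The noise is $r$-sub-Gaussian.

## 3. Algorithm

TS-UCB is specified by an estimate $\hat\mu_t(a)$ and a radius $\mathrm{rad}_t(a)>0$, both functions of $H_t$. It draws $\tilde\theta_1,\dots,\tilde\theta_m$ independently from the posterior and forms the *target*
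$$\tilde f_t=\frac1m\sum_{i=1}^m f_{\tilde\theta_i}(A_t^*(\tilde\theta_i)).$$
It then plays an action that minimizes the *score*
$$\Psi_t(a)=\frac{\tilde f_t-\hat\mu_t(a)}{\mathrm{rad}_t(a)}.$$
As in the original paper, minimizers are assumed to exist. Ties may be broken arbitrarily. We write $\alpha_t=\Psi_t(A_t)$. A factor common to all radii does not affect the policy, so we omit such factors.

### 3.1. K-armed Bandit

The policy first pulls each arm once. Afterwards it uses $\hat\mu_t(a)=\bar R_{a,N_t(a)}$ and $\mathrm{rad}_t(a)=N_t(a)^{-1/2}$. Put
$$M=\min\{m,\sqrt T\},\qquad J=1+\log_2T.$$

**Theorem 1.** *Let $2\le K\le T$ and $m\ge1$. On every $K$-armed instance, TS-UCB satisfies*
$$\mathrm{BayesRegret}(T)\le\big(2\sqrt{\log(2MJ)}+5\big)\sqrt{KT}.$$
*Conversely, there is an absolute constant $c>0$ such that, for all such $K,T,m$, some instance satisfies*
$$\mathrm{BayesRegret}(T)\ge c\min\big\{T,\sqrt{KT\log(MJ)}\big\}.$$
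*This instance has Bernoulli rewards and a prior with at most two atoms.*

Regret is at most $T$, so the two bounds match and give the rate in the abstract. The optimal rate is restored by capping the counts and raising their exponent.

**Theorem 2.** *After the first $K$ rounds, play an arm that minimizes*
$$\min\{N_t(a),\,t/K\}^{2/3}\,\big(\tilde f_t-\hat\mu_t(a)\big).$$
*For every instance, every $m\ge1$ and every $T\ge K$, this version of TS-UCB has $\mathrm{BayesRegret}(T)\le48\sqrt{KT}$.*

### 3.2. Linear Bandit

Let $V_t=I+\sum_{s<t}X(A_s)X(A_s)^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s<t}X(A_s)R_s$. The policy uses
$$\hat\mu_t(a)=\langle X(a),\hat\theta_t\rangle,\qquad \mathrm{rad}_t(a)=\|X(a)\|_{V_t^{-1}}.$$
Put $D=d\log(1+T/d)$ and $M'=\min\{m,\kappa\sqrt T\}$, where $\kappa=\sup_a\|X(a)\|_2^{-1}\in[1,\infty]$.

**Theorem 3.** *On every linear instance, TS-UCB satisfies*
$$\mathrm{BayesRegret}(T)\le\sqrt{8TD}\,\big(S+\sqrt2\,r+r\sqrt{D+2\log M'}\big).$$
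*Now let $S=r=1$, $d\ge6$ and $T\ge\max\{T_0,d^3\}$, where $T_0$ is an absolute constant. For every $m\ge1$, the worst-case Bayes regret is, up to absolute constants,*
$$\min\Big\{T,\sqrt{dT\log T\,(d\log T+\log m)}\Big\}.$$
*Over instances with unit-norm actions, it is of order $d\sqrt T\log T$.*

The unit-norm assumption can therefore be dropped when $m\le T^{O(d)}$. It cannot be dropped uniformly in $m$, since the regret can then be linear. The lower bounds use action sets that depend on the history. We do not determine the rate for a fixed action set.

To improve the rate, we use the posterior mean $\bar\theta_t$ and covariance $\Gamma_t$ of $\theta$ given $H_t$. Set
$$\hat\mu_t(a)=\langle X(a),\bar\theta_t\rangle,\qquad \mathrm{rad}_t(a)=X(a)^\top\Gamma_tX(a)+t^{-2},\qquad \eta_t=\tfrac12\sqrt{t/\log(1+t)},$$
and let $G_t=\max_{a\in\mathcal A_t}\{\hat\mu_t(a)+\eta_t\,\mathrm{rad}_t(a)\}$.

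**Theorem 4.** *Let $S=r=1$. Run TS-UCB with these estimates and radii, and with the truncated target $\min\{\tilde f_t,G_t\}$. For every instance and every $m\ge1$,*
$$\mathrm{BayesRegret}(T)\le(2d+2)\sqrt{T\log(1+T)}.$$

## 4. Outline of Regret Analysis

We have $\mathbb E\tilde f_t=\mathbb Ef_t^*$ and $\tilde f_t=\hat\mu_t(A_t)+\alpha_t\mathrm{rad}_t(A_t)$. Hence
$$\mathbb E[f_t^*-f_\theta(A_t)]=\mathbb E[\alpha_t\,\mathrm{rad}_t(A_t)]+\mathbb E[\hat\mu_t(A_t)-f_\theta(A_t)].\tag{1}$$
The earlier analysis fixes wide confidence intervals and argues that $\alpha_t$ is essentially at most one. We instead control the moments of $\alpha_t$ through the standardized error of the optimal action,
$$Z_t=\frac{f_t^*-\hat\mu_t(A_t^*)}{\mathrm{rad}_t(A_t^*)}.$$
Let $Z_{t,i}$ be the same quantity with $\tilde\theta_i$ in place of $\theta$, and let $\rho_i=\mathrm{rad}_t(A_t^*(\tilde\theta_i))$.

**Lemma 1.** *We have*
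$$\alpha_t\le\frac{\sum_i\rho_iZ_{t,i}}{\sum_i\rho_i}.\tag{2}$$
*If all radii at time $t$ are within a factor $\Lambda\le\infty$ of each other, then for $z\in\mathbb R$ and $p\ge1$,*
$$\mathbb E(\alpha_t-z)_+^p\le\min\{m,\Lambda\}\,\mathbb E(Z_t-z)_+^p.\tag{3}$$

The upper bounds in Theorems 1–3 follow from this lemma and tail bounds on $Z_t$.

Each lower bound keeps the scores of the good actions high, so that the policy prefers a costly alternative. Below, $c>0$ is an absolute constant and $T\ge T_0$.

**Proposition 1.** *For $2\le K\le T$ and every $m$, some Bernoulli instance with a one-point prior has Bayes regret at least $c\min\{T,\sqrt{KT\log J}\}$.*

Here an unlucky run, of the size given by the law of the iterated logarithm, raises the score of the best arm. That arm is then never pulled again.

**Proposition 2.** *There is an absolute constant $C_0\ge1$ with the following property. If $2\le K\le T$ and $M\ge J^{C_0}$, some Bernoulli instance with a two-point prior has Bayes regret at least $c\min\{T,\sqrt{KT\log M}\}$.*

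Here the cause is averaging. With many samples, an unlikely parameter raises the target slightly in every round. The shift is too small to send the policy back to the uncertain arm. It is nevertheless large compared with the radius of a heavily played arm.

**Proposition 3.** *Let $S=r=1$, $d\ge6$ and $T\ge d^3$. For every $m$, some linear instance with unit-norm actions has Bayes regret at least $c\,d\sqrt T\log T$.*

**Proposition 4.** *Under the same conditions, if $m\ge T^3$, some linear instance has Bayes regret at least $c\min\{T,\sqrt{dT\log T\log m}\}$.*

## Appendix A. Regret Analysis

Throughout, $o(1)$ refers to $T\to\infty$ and is uniform in the other parameters. We begin with two standard lemmas for the $K$-armed bandit, which are proved in A.6.

**Lemma 2.** *Condition on $\theta$. For $x>0$ and real $0<u\le v$,*
$$\Pr(\exists n\ge u:\ \theta_a-\bar R_{a,n}\ge x)\le e^{-2ux^2},\tag{4}$$
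$$\Pr\big(\exists n\in[u,v]:\ \sqrt n(\theta_a-\bar R_{a,n})\ge x\big)\le(1+\log_2(v/u))\,e^{-x^2}.\tag{5}$$
*The same bounds hold for $\bar R_{a,n}-\theta_a$.*

**Lemma 3.** *For any policy that first pulls each arm once, and any $0<s<1$,*
$$\sum_{t=K+1}^TN_t(A_t)^{-s}\le\frac{K^sT^{1-s}}{1-s},\qquad\sum_{t=K+1}^T\mathbb E[\hat\mu_t(A_t)-\theta_{A_t}]\le\sqrt{2KT}.$$

The first $K$ rounds cost at most $K\le\sqrt{KT}$. So (1) and Lemma 3 give
$$\mathrm{BayesRegret}(T)\le(1+\sqrt2)\sqrt{KT}+\sum_{t=K+1}^T\mathbb E[\alpha_t\,\mathrm{rad}_t(A_t)].\tag{6}$$

### A.1. Proofs of the Upper Bounds

**Upper bound of Theorem 1.** Given $\theta$, the optimal arm is fixed, so (5) yields $\Pr(Z_t\ge x)\le Je^{-x^2}$. With $z=\sqrt{\log(2MJ)}$,
$$\mathbb E(Z_t-z)_+^4\le Je^{-z^2}\int_0^\infty4u^3e^{-u^2}\,du=\frac1M.$$
The radii lie in $[T^{-1/2},1]$, so (3) gives $\mathbb E(\alpha_t-z)_+^4\le1$.

Write $\alpha_t\le z+(\alpha_t-z)_+$ and apply Hölder's inequality jointly over time and probability. Lemma 3 with $s=1/2$ and $s=2/3$ gives
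$$\sum_{t>K}\mathbb E[\alpha_tN_t(A_t)^{-1/2}]\le2z\sqrt{KT}+T^{1/4}\big(3K^{2/3}T^{1/3}\big)^{3/4}=(2z+3^{3/4})\sqrt{KT}.$$
Substitute this into (6), and note that $1+\sqrt2+3^{3/4}<5$. ∎

**Proof of Theorem 2.** Fix $t>K$ and put $s=t/K$. The rule is TS-UCB with
$$\mathrm{rad}_t(a)=s^{-1/2}\max\{1,s/N_t(a)\}^{2/3}.$$
Define $W=\sqrt s\,\big(f_t^*-\hat\mu_t(A_t^*)-\mathrm{rad}_t(A_t^*)\big)_+$, and let $W_i$ be the same quantity computed from $\tilde\theta_i$. Every radius is at least $s^{-1/2}$, so (2) implies
$$\alpha_t\le1+\frac1m\sum_iW_i.$$
Each $W_i$ has the law of $W$.

Let $j\ge0$ be the least integer with $N_t(A_t^*)>s2^{-j-1}$. Then $\mathrm{rad}_t(A_t^*)\ge2^{2j/3}s^{-1/2}$. A union bound over $j$ and (4) give, for $u>0$,
$$\Pr(W>u)\le\sum_{j\ge0}\exp\big(-2^{-j}(2^{2j/3}+u)^2\big)\le\sum_{j\ge0}\exp\big(-2^{j/3}-2^{-j}u^2\big).$$
Therefore $\mathbb EW^4\le2\sum_{j\ge0}4^je^{-2^{j/3}}$. The summand is unimodal in $j$, so the sum is at most its integral plus its maximum. This is at most $360/\log2+(6/e)^6<640$. Hence $\|W\|_4\le6$, and Minkowski's inequality gives $\|(\alpha_t)_+\|_4\le7$.

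By Lemma 3,
$$\sum_{t>K}\mathrm{rad}_t(A_t)^{4/3}\le\sum_{t\le T}(K/t)^{2/3}+(T/K)^{2/9}\sum_{t>K}N_t(A_t)^{-8/9}\le12K^{2/3}T^{1/3}.$$
Hölder's inequality and (6) now bound the regret by $(7\cdot12^{3/4}+1+\sqrt2)\sqrt{KT}<48\sqrt{KT}$. ∎

**Upper bound of Theorem 3.** Let $Q_t=\|\hat\theta_t-\theta\|_{V_t}$. We use Theorem 2 and Lemma 11 of Abbasi-Yadkori et al. (2011). Since $\log\det V_{T+1}\le D$, they give, for $t\le T$ and $x\ge0$,
$$\Pr\big(Q_t>S+r\sqrt{D+2x}\big)\le e^{-x},\qquad\sum_{t\le T}\mathrm{rad}_t(A_t)^2\le2D.$$
Put $z=S+r\sqrt{D+2\log M'}$. Then $\Pr(Q_t>z+r\sqrt{2y})\le e^{-y}/M'$ for $y\ge0$, so $\mathbb E(Q_t-z)_+^2\le2r^2/M'$.

By Cauchy–Schwarz, $Z_t\le Q_t$. The radii lie in $[1/(\kappa\sqrt T),1]$, because $I\preceq V_t\preceq TI$. Thus (3) gives $\mathbb E(\alpha_t-z)_+^2\le2r^2$. It follows that both $(\alpha_t)_+$ and $Q_t$ have $L^2$ norm at most $z+\sqrt2\,r$.

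By (1), the regret is at most $\sum_t\mathbb E[((\alpha_t)_++Q_t)\,\mathrm{rad}_t(A_t)]$. Cauchy–Schwarz bounds this by $2(z+\sqrt2\,r)\sqrt{2TD}$. ∎

**Proof of Theorem 4.** We use the elliptical potential theorem of Hamidi and Bayati (2021). If $\|\theta\|_2\le1$, all actions have norm at most one, and the conditional noise variance is at most one, then every policy satisfies
$$\sum_{t\le T}\mathbb E[X(A_t)^\top\Gamma_tX(A_t)]\le2\log\det(I+T\Gamma_1)\le2d\log(1+T).$$

Let $Q^2=(\theta-\bar\theta_t)^\top\Gamma_t^+(\theta-\bar\theta_t)$, where $\Gamma_t^+$ is the pseudoinverse. Then $\mathbb EQ^2\le d$. Almost surely $\theta-\bar\theta_t$ lies in the range of $\Gamma_t$, so
$$f_t^*\le\hat\mu_t(A_t^*)+Q\sqrt{\mathrm{rad}_t(A_t^*)}\le G_t+\frac{Q^2}{4\eta_t}.$$
By convexity, $\mathbb E(\tilde f_t-G_t)_+\le\mathbb E(f_t^*-G_t)_+\le d/(4\eta_t)$.

With the truncated target, the action attaining $G_t$ has score at most $\eta_t$. The chosen action therefore satisfies
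$$\min\{\tilde f_t,G_t\}\le\hat\mu_t(A_t)+\eta_t\,\mathrm{rad}_t(A_t).$$
Also $\mathbb E\hat\mu_t(A_t)=\mathbb Ef_\theta(A_t)$, because $A_t$ and $\theta$ are independent given $H_t$. Since $\eta_t$ is increasing,
$$\mathrm{BayesRegret}(T)\le\sum_{t\le T}\frac d{4\eta_t}+\eta_T\big(2d\log(1+T)+2\big)\le(2d+2)\sqrt{T\log(1+T)}.\qquad∎$$

### A.2. Proof of Proposition 1

Let $S_n$ be a simple symmetric random walk. Darling and Erdős (1956) proved that there are constants $b_N\sim2\log\log N$ for which
$$\sqrt{2\log\log N}\,\max_{n\le N}\frac{S_n}{\sqrt n}-b_N$$
converges in law to the Gumbel distribution. Define $Q_a(n)=\sqrt n(1/2-\bar R_{a,n})$, and give arm 1 mean $1/2$. Then $Q_1(n)$ is distributed as the process $S_n/(2\sqrt n)$. So there is $z=z(T)\sim\sqrt{(\log\log T)/2}$ such that the event
$$E=\Big\{\max_{n\le T/2}Q_1(n)\ge z\Big\}$$
has probability $1/2+o(1)$.

Give every other arm mean $1/2-\Delta$, where $\Delta=\min\{1/4,(z/8)\sqrt{K/T}\}$. The prior is a point mass. Hence $\tilde f_t=1/2$ for every $m$, and the score of arm $a$ is $Q_a(N_t(a))$.

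Put $u=1/(z\Delta^2)$ and $v=z^2/(4\Delta^2)$. Then $v\ge16T/K$, and for large $T$ we have $u\le\min\{v,T/2\}$. Call an arm $a\ne1$ *good* if $Q_a(n)<z$ for all $n\le v$. We bound the probability of failure on two ranges of $n$.

- **$n\le u$.** The divergence of $\mathrm{Ber}(1/2-\Delta)$ from $\mathrm{Ber}(1/2)$ is at most $4\Delta^2$. By Pinsker's inequality, the first $\lfloor u\rfloor$ rewards of arms $a$ and $1$ are within total variation distance $\sqrt{2/z}$. So failure has probability at most $1/2+o(1)$.
- **$u\le n\le v$.** Here $\Delta\sqrt n\le z/2$. By (5), failure has probability at most $(1+\log_2(z^3/4))e^{-z^2/4}=o(1)$.

By Markov's inequality, at least $(K-1)/8\ge K/16$ arms are good with probability at least $3/7-o(1)$. This event is independent of $E$, so both occur with probability at least $1/5$ for large $T$.

Suppose both occur, and let $\tau\le T/2$ be the first $n$ with $Q_1(n)\ge z$. At every time $K<t\le T$, some good arm has been pulled at most $16T/K\le v$ times, and its score is below $z$. So arm 1 is never pulled again after its $\tau$th pull. The Bayes regret is therefore at least $\Delta T/10$, which has the required order. ∎

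### A.3. Proof of Proposition 2

Take $C_0=10^7$; we make no attempt to optimize constants. Set
$$L=\log M,\qquad\gamma=\frac1{20}\sqrt{\frac{ML}T},\qquad\Delta=\min\Big\{\frac14,\frac1{100}\sqrt{\frac{KL}T}\Big\}.$$
Since $J^{C_0}\le M\le\sqrt T$, we have $L\to\infty$ and $\gamma=o(1)$.

**The instance.** There are two equally likely worlds. Arm 1 has mean $1/2-\gamma$ in world 0 and $1/2+\gamma$ in world 1. In both worlds, arm 2 has mean $1/2$, and arms $3,\dots,K$ (the *decoys*) have mean $1/2-\Delta$.

Let $W_n$ be the number of zeros minus the number of ones among the first $n$ rewards of arm 1. With $\lambda=(1+2\gamma)/(1-2\gamma)$, the posterior probability of world 1 is
$$p_t=\big(1+\lambda^{W_{N_t(1)}}\big)^{-1}.$$
If $\hat p_t$ is the fraction of the $m$ samples that fall in world 1, then $\tilde f_t=1/2+\gamma\hat p_t$.

Put $k=\lceil L/(2\log\lambda)\rceil$ and $p=(1+\lambda^k)^{-1}$. Since $\log\lambda=(4+o(1))\gamma$,
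$$k\gamma=\big(\tfrac18+o(1)\big)L,\qquad p=(1+o(1))M^{-1/2},\qquad\gamma p\sqrt T=\big(\tfrac1{20}+o(1)\big)\sqrt L.\tag{7}$$

**Three events.** Let $\tau$ be the first $n$ with $W_n=k$, and let $E_1=\{\tau\le k/\gamma\}$. Note that $k/\gamma=O(T/M)=o(T)$. In world 0 the walk has drift $2\gamma$, so $\mathbb E_0\tau=k/(2\gamma)$ and $\Pr_0(E_1)\ge1/2$. The likelihood ratio of world 1 to world 0 at time $\tau$ is $\lambda^{-k}$. Hence
$$\Pr\nolimits_1(E_1)=\lambda^{-k}\Pr\nolimits_0(E_1)\ge p/2.\tag{8}$$

Put $w=\sqrt L/1000$. Call an arm $a\ge2$ *steady* if $\sqrt n\,|\bar R_{a,n}-\theta_a|\le w$ for all $n\le T$. By (5), an arm fails to be steady with probability at most $2Je^{-w^2}\le2J^{-9}$. Let $E_2$ be the event that arm 2 and at least half of the decoys are steady. By Markov's inequality, $E_2$ has probability $1-o(1)$. It is independent of the world and of $E_1$.

Let $E_3$ be the event that $p_t/2\le\hat p_t\le2p_t$ at every time $K<t\le T$ with $p_t\ge p$. Given the world, all reward sequences and the past, $m\hat p_t$ is binomial with parameters $m$ and $p_t$. By the Chernoff bound, $E_3$ fails with probability at most $2Te^{-mp/8}$, conditionally on the world and the reward sequences. This is $o(1)$, because $mp\ge J^2$ for large $T$.

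**Arm 1 is abandoned.** Suppose all three events occur. As long as $N_t(1)\le\tau$, we have $p_t\ge p$. When $N_t(1)=\tau$, we have $p_t=p$ and $\hat\mu_t(1)=1/2-k/(2\tau)$. By (7),
$$\Psi_t(1)\ge\frac k{2\sqrt\tau}\ge\frac{\sqrt{k\gamma}}2>0.17\sqrt L,\qquad\Psi_t(2)\le2\gamma p\sqrt T+w<0.11\sqrt L.$$
So arm 1 is pulled at most $\tau=o(T)$ times, and $p_t\ge p$ throughout.

**The case $K=2$.** In world 1, each pull of arm 2 costs $\gamma$. By (7) and (8), the Bayes regret is at least
$$(1-o(1))\cdot\frac12\cdot\frac p2\cdot\gamma T=\big(\tfrac1{80}-o(1)\big)\sqrt{TL}.$$

**The case $K\ge3$.** On the three events, $\varepsilon_t=\gamma\hat p_t$ satisfies $\varepsilon_t\sqrt T\ge(1/40-o(1))\sqrt L$ for all $K<t\le T$.

Suppose $N_t(2)\ge0.9T$. There are at least $(K-2)/2\ge K/6$ steady decoys, and together they have at most $0.1T$ pulls. So one of them, $a$, has $N_t(a)\le\min\{0.1T,\,T/K\}$. Therefore
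$$\begin{aligned}\Psi_t(2)-\Psi_t(a)&\ge\big(\sqrt{0.9}-\sqrt{0.1}\big)\varepsilon_t\sqrt T-\Delta\sqrt{T/K}-2w\\&\ge(0.015-0.01-0.002-o(1))\sqrt L>0.\end{aligned}$$
Thus arm 2 is pulled at most $0.9T+1$ times, and the decoys receive at least $(0.1-o(1))T$ pulls. In world 0 each of these costs $\Delta$. World 0 and the three events occur together with probability at least $1/4-o(1)$. So the Bayes regret is at least $(1/40-o(1))\Delta T$. ∎

### A.4. Proofs of Propositions 3 and 4

We identify actions with their vectors. Put $n=\lfloor d/3\rfloor-1$ and $\delta=n\log T/(4T)$. Both instances use two orthogonal blocks of coordinates, of dimensions $n+2$ and at most $2n+1$. Every action lies in one block, so $V_t$ is block diagonal.

**The first block.** This block has basis $e_0,\dots,e_{n+1}$. On it, $\theta$ equals $e_0/2$ and rewards are noiseless. Fix $0<\Delta\le1/4$. For $0\le j<T$, write $j=nl+i-1$ with $1\le i\le n$, and define the *decoy*
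$$x_j=-2\Delta e_0+\sqrt{\delta(1+\delta)^l}\,e_i+w_je_{n+1}.$$
Here $w_j\ge0$ is chosen to make $x_j$ a unit vector. This is possible because $\delta(1+\delta)^l\le\delta T^{1/4}\le1/2$. Every decoy has mean $-\Delta$. Whenever a decoy is offered, it is the first one not yet played.

When $x_j$ is offered, $(V_t)_{ii}=(1+\delta)^l$. By Cauchy–Schwarz,
$$\|x_j\|_{V_t^{-1}}\ge\frac{\langle x_j,e_i\rangle}{\|e_i\|_{V_t}}=\sqrt\delta.$$
On this block $\hat\theta_t=\theta-V_t^{-1}\theta$, so $|\hat\mu_t(x_j)+\Delta|\le\|x_j\|_{V_t^{-1}}/2$. Whenever $\tilde f_t\ge0$, it follows that
$$\Psi_t(x_j)\le\frac{\tilde f_t+\Delta}{\sqrt\delta}+\frac12.\tag{9}$$

**Proof of Proposition 3.** The second block consists of $n$ coordinate planes and one padding coordinate. On it, $\theta$ is zero and the noise is standard Gaussian. The prior is a point mass.

In a first phase, all offered sets are singletons. Each plane in turn receives batches $j=0,\dots,h-1$, where $h=\lfloor\frac12\log_2T\rfloor$. Let $u,v$ be the coordinates of the plane. Let $V$ be the current design matrix and $b$ the current value of $\sum_sX(A_s)R_s$. Define
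$$\rho=V_{uv}/V_{vv},\qquad P=V_{uu}-\rho V_{uv},\qquad B=b_u-\rho b_v.$$
Initially $(\rho,P,B)=(0,1,0)$.

At the start of batch $j$, let $\sigma\in\{\pm1\}$ be the sign of $b_v$, with $\sigma=1$ if $b_v=0$. Set $\varepsilon=\sigma2^{-j/2}/2$ and $y=(\rho+\varepsilon,1)$. The batch consists of $2^{j+2}$ actions with planar part $y/2$. The padding coordinate completes each of them to a unit vector. It is positive in half of the batch and negative in the other half, so its cross terms in $V$ cancel.

The batch adds $2^jyy^\top$ to the planar part of $V$. It adds $2^{j/2}gy$ to the planar part of $b$, where $g$ is standard Gaussian and independent of the past. Thus, before batch $j$, we have $V_{vv}=2^j$ and $b_v\sim N(0,2^j-1)$. Direct substitution gives the updates
$$\rho\leftarrow\rho+\frac\varepsilon2,\qquad P\leftarrow P+\frac18,\qquad B\leftarrow B+\frac14\big(\sigma g-2^{-j/2}|b_v|\big).$$
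In particular $|\rho+\varepsilon|<1.4$ throughout, so $\|y/2\|_2<1$, as the padding requires. The phase lasts at most $4n2^h\le T/2$ rounds.

At its end, each plane has $P=1+h/8$, $\hat\theta_u=B/P$ and $(V^{-1})_{uu}=1/P$. For large $T$,
$$\mathbb E[-B]\ge\frac{h-1}{4\sqrt\pi}\ge\frac h8,\qquad\|B\|_{L^2}\le\frac h2.$$
The average $\bar B$ over the planes satisfies the same bounds. By Cauchy–Schwarz,
$$\frac h8\le\frac h{16}+\frac h2\Pr\big(-\bar B\ge h/16\big)^{1/2}.$$
So $-\bar B\ge h/16$ with probability at least $1/64$.

Let $x^*$ be $n^{-1/2}$ times the sum of the $n$ unit vectors in the $u$ directions. In every remaining round, offer $x^*$ and a decoy. Then $x^*$ is optimal and $\tilde f_t=0$. On the event just described, and until $x^*$ is played,
$$\Psi_t(x^*)=-\frac{\sqrt n\,\bar B}{\sqrt P}\ge z:=\frac{\sqrt{nh}}8.$$
Choose $\Delta=z\sqrt\delta/2$. This is of order $d\log T/\sqrt T=o(1)$. By (9), the decoy has score at most $(z+1)/2<z$, so $x^*$ is never played. The Bayes regret is at least $\Delta T/128$. ∎

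**Proof of Proposition 4.** The second block is a single coordinate $e$, on which $\theta$ is $-1/2$ or $1/2$ with equal probability. In the negative world, action $e$ always pays $-1/2$. In the positive world, it pays $-1/2$ with probability $1/3$ and $1$ otherwise. In both cases the noise is 1-sub-Gaussian.

Put
$$k=\big\lfloor\min\{T/2,\tfrac12\log_3m\}\big\rfloor,\qquad p=\frac1{1+3^k},\qquad\varepsilon=\frac p2,\qquad\Delta=\min\Big\{\frac14,\frac{\sqrt{k\delta}}8\Big\}.$$
For large $T$ we have $k\ge\log T$, and hence $p\le1/T\le\min\{\sqrt\delta,\Delta\}$.

Offer only $e$ in the first $k$ rounds. Afterwards offer $e$, the noiseless action $\varepsilon e$, and a decoy.

Consider the negative world. After round $k$, and for as long as only decoys are played, the positive world has posterior probability $p$. Let $\hat p_t$ be its frequency among the samples. Since $mp\ge\sqrt m/2$ and $m\ge T^3$, the Chernoff bound shows that, with probability $1-o(1)$, we have $\hat p_t\in[p/2,2p]$ in all such rounds. Then
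$$\tilde f_t=\tfrac12\hat p_t-\tfrac12(1-\hat p_t)\varepsilon\in[0,p].$$

The $e$ coordinate of $\hat\theta_t$ is $-k/(2k+2)$. So, for $s\in\{1,\varepsilon\}$,
$$\Psi_t(se)=\sqrt{k+1}\,\Big(\frac{\tilde f_t}s+\frac k{2k+2}\Big)\ge\frac{\sqrt k}4.$$
By (9), the decoy has score at most $\sqrt k/8+3/2<\sqrt k/4$. It is therefore played in all $T-k\ge T/2$ remaining rounds, each time at a cost of $\Delta-\varepsilon/2\ge\Delta/2$. The Bayes regret is at least $(1/8-o(1))\Delta T$, which has the stated order. ∎

### A.5. Final Step of Proof

**Lower bound of Theorem 1.** For $T<T_0$, take the point mass at $(1,0,\dots,0)$. The first $K$ rounds cost at least $1\ge T/T_0$.

Now let $T\ge T_0$. If $M<J^{C_0}$, then $\log(MJ)\le(C_0+1)\log J$, and Proposition 1 applies. Otherwise $\log(MJ)\le2\log M$, and Proposition 2 applies. ∎

**Rates in Theorem 3.** The upper estimates follow from A.1 and the trivial bound $2T$. We use $M'\le m$ in general, and $M'\le\sqrt T$ for unit-norm actions.

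Proposition 3 gives the unit-norm lower bound. It also gives the general one when $m<T^3$, since then $\log m\le d\log T$. When $m\ge T^3$, take the larger of the bounds in Propositions 3 and 4. ∎

### A.6. Deferred Proofs of Lemmas

**Proof of Lemma 1.** The first step is the observation in Lemma 2 of Baek and Farias (2020), applied to the sampled optimal actions. Let $a_i=A_t^*(\tilde\theta_i)$. Since $\alpha_t$ is the minimal score, $\alpha_t\rho_i\le\tilde f_t-\hat\mu_t(a_i)$. Summing over $i$ and using $m\tilde f_t=\sum_if_{\tilde\theta_i}(a_i)$ gives (2).

The weights $\rho_i/\sum_j\rho_j$ sum to one, and each is at most $\min\{m,\Lambda\}/m$. By Jensen's inequality,
$$(\alpha_t-z)_+^p\le\frac{\min\{m,\Lambda\}}m\sum_i(Z_{t,i}-z)_+^p.$$
Each pair $(H_t,\tilde\theta_i)$ has the law of $(H_t,\theta)$. Taking expectations gives (3). ∎

**Proof of Lemma 2.** By Hoeffding's lemma, $\exp\big(4xn(\theta_a-\bar R_{a,n})-2x^2n\big)$ is a nonnegative supermartingale that starts at one. On the event in (4), it reaches $e^{2ux^2}$. Ville's inequality proves (4).

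For (5), cover $[u,v]$ by at most $1+\log_2(v/u)$ intervals $[2^ju,2^{j+1}u)$. On each interval, apply (4) with starting point $2^ju$ and threshold $x/\sqrt{2^{j+1}u}$. The opposite deviations are handled in the same way. ∎

**Proof of Lemma 3.** Each pair $(A_t,N_t(A_t))$ occurs at most once. So the first sum is at most $\sum_aN_{T+1}(a)^{1-s}/(1-s)$, and concavity gives the first claim.

For the second claim we follow Bubeck and Liu (2013). For any $y>0$, the sum is at most
$$yT+\sum_a\sum_{n\ge1}\mathbb E(\bar R_{a,n}-\theta_a-y)_+\le yT+K\int_y^\infty\sum_{n\ge1}e^{-2nx^2}\,dx\le yT+\frac K{2y}.$$
Taking $y=\sqrt{K/(2T)}$ completes the proof. ∎
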